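# Lipschitz Constants of the Chebyshev Center Calculated on a Grid in $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

The Chebyshev center of a convex compact subset of $\mathbb R^n$, $n\ge2$, can be approximated by linear programming, with the Euclidean ball replaced by a circumscribed polytope $M$. We study the least Lipschitz constant, in the Hausdorff metric, of a rule that selects a solution. For a centrally symmetric $M$ we find it exactly: it is the largest norm of a point where $n$ facet hyperplanes of $M$ with independent normals meet. The same formula holds for Chebyshev centers in every finite-dimensional polyhedral normed space. Without symmetry, we prove that in fixed dimension the constant is at least of order $\Delta^{1-n}$ whenever the facet normals are $\Delta$-dense on a fixed fraction $\gamma>\frac12$ of the sphere. This order is attained for each $\gamma\in(\frac12,1)$. For $\gamma=1$ and $n\ge3$ our upper estimate has order $\Delta^{-n}$.

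*Keywords:* Chebyshev center, Lipschitz selection, Hausdorff distance, linear programming, polyhedral norm.

*2020 Mathematics Subject Classification:* Primary 41A65, 52A20; secondary 49J53, 52B12, 90C31.

## 1. Introduction and main notations

We work in $\mathbb R^n$, $n\ge2$, with the inner product $(\cdot,\cdot)$ and the Euclidean norm $\|\cdot\|$. We write $B_r(a)$ for a closed Euclidean ball, $S$ for the unit sphere and $\sigma$ for the uniform probability measure on $S$. The symbols $c_n$ and $K_n$ denote positive constants that depend only on $n$ and may change from line to line.

Let $\mathcal K$ be the family of nonempty convex compact sets. For $A\in\mathcal K$ put $f_A(p)=\max_{a\in A}(p,a)$. The smallest ball containing $A$ has radius $R(A)$, and its center $C(A)$ is the *Chebyshev center* of $A$.

We call a finite set $J$ *surrounding* if $0\in\operatorname{int}\operatorname{co}J$. Equivalently, for every $z\ne0$ there is $p\in J$ with $(p,z)>0$. Fix a surrounding set $\mathbb G$ with $I$ elements, put
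$$M=\{x\in\mathbb R^n\mid (p,x)\le1\ \ \forall p\in\mathbb G\},$$
and consider the problem
$$R\to\min,\qquad R+(p,x)\ge f_A(p)\quad\forall p\in\mathbb G. \tag{1}$$
Its constraints say that $A\subset x+RM$. Let $C_M(A)$ be the set of $x$-components of its solutions.

Balashov [2] proposed to approximate $C(A)$ by solving (1) on a grid of unit vectors with a small step $\Delta$, and estimated the error; see [3] for covering by other bodies. We ask by how much this calculation amplifies a perturbation of $A$. Since (1) may have many solutions, we allow the best possible rule for choosing one of them.

We treat two settings at once.

* **(a)** $\mathbb G\subset S$, and $|\cdot|$ is the Euclidean norm. The polytope $M$ need not be symmetric.
* **(b)** $M=-M$, each $p\in\mathbb G$ defines a facet of $M$, and $|\cdot|$ is the norm with unit ball $M$.

Let $h$ be the Hausdorff distance generated by $|\cdot|$. A *selection* is a map $\xi:\mathcal K\to\mathbb R^n$ with $\xi(A)\in C_M(A)$. Define
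$$L(\mathbb G)=\inf_{\xi}\ \sup_{A\ne A'}\frac{|\xi(A)-\xi(A')|}{h(A,A')}.$$
The value is the same if all nonempty bounded sets are admitted. Indeed, passing to closed convex hulls preserves (1) and does not increase $h$.

The qualitative picture is known. The map $C$ is Hölder continuous with exponent $\frac12$ on bounded families [16]. Druzhinin [9] proved that the Chebyshev center map of a finite-dimensional normed space has a Lipschitz selection exactly when the space is polyhedral. Tsar'kov [17] extended the positive part to relative centers. In $\ell_\infty^n$ the set-valued center map is $2$-Lipschitz [11]. Sharp Lipschitz constants for the solution *sets* of linear programs were studied by Li [13], and the conditioning of a particular lifted approximation of the disc in [6]. As far as we know, neither the value of $L(\mathbb G)$ nor its growth under refinement of the grid has been found before.

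We prove the following.

1. If $M=-M$, then $L(\mathbb G)$ is the largest norm of a vertex of the arrangement of facet hyperplanes of $M$. A lexicographic rule attains this constant (Theorem 3.2).
2. In fixed dimension, the least value of $L(\mathbb G)$ over symmetric polytopes with $I$ facets has order $I$ (Theorem 3.5).
3. In setting (a), every grid with step $\Delta$, symmetric or not, has $L(\mathbb G)\ge c_n\Delta^{1-n}$. A bound of this order already follows from $\Delta$-density on a fixed fraction $\gamma>\frac12$ of the sphere, and for $\gamma<1$ the order is exact (Theorems 4.2 and 4.3).

Hölder continuity of $C$ suggests the order $\Delta^{-1}$. So for $n\ge3$ problem (1) is much less stable than its accuracy requires, whatever grid and selection are used (Corollary 4.5 and Remark 4.6).

## 2. Grids and auxiliary results

**Definition 2.1.** Let $\mathbb G\subset S$ be a finite surrounding set.

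(i) ([2]) For $\Delta\in(0,\frac12)$, it is a *grid with step* $\Delta$ if every unit vector is a positive combination of elements of $\mathbb G$ whose mutual distances are less than $\Delta$.

(ii) For $\Delta>0$ and $\gamma\in(0,1]$, it is a $(\Delta,\gamma)$-*net* if $\sigma\big(S\cap(\mathbb G+B_\Delta(0))\big)\ge\gamma$.

A grid with step $\Delta$ is a $(\Delta,1)$-net. Indeed, if a unit vector $x=\sum\alpha_ip_i$ is represented as in (i), then $\sum\alpha_i\ge1$. Hence $(x,p_1)\ge1-\Delta^2/2$, that is, $\|x-p_1\|\le\Delta$.

In both settings (a) and (b) we have $|(p,x)|\le|x|$ for $p\in\mathbb G$, and therefore
$$|f_A(p)-f_{A'}(p)|\le h(A,A'). \tag{2}$$
Moreover, for each $p\in\mathbb G$ there is a point $a_p$ with
$$|a_p|=(p,a_p)=1,\qquad (q,a_p)<1\quad\forall q\in\mathbb G\setminus\{p\}. \tag{3}$$
In (a) take $a_p=p$. In (b) take a relatively interior point of the corresponding facet.

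For $b\in\mathbb R^{\mathbb G}$ put
$$r_p(x)=b_p-(p,x),\qquad F_b(x)=\max_{p\in\mathbb G}r_p(x).$$
The function $F_b$ is convex and coercive. For $b=f_A|_{\mathbb G}$ its set of minimizers is $C_M(A)$. Call $p$ *active* at $x$ if $r_p(x)=F_b(x)$.

**Lemma 2.2.** *If the set of vectors active at $x$ is surrounding, then $x$ is the only minimizer of $F_b$.*

*Proof.* For $y\ne x$ some active $p$ has $(p,x-y)>0$. Then $F_b(y)\ge r_p(y)>F_b(x)$. $\square$

A *basis* will mean a set of $n$ linearly independent elements of $\mathbb G$. The next fact about weighted least squares goes back to Jacobi. It follows from Cramer's rule and the Cauchy–Binet formula.

**Proposition 2.3.** (see [4]) *Let $\omega_p>0$ and $\delta_p\in\mathbb R$ for $p\in\mathbb G$, and suppose that*
$$\sum_{p\in\mathbb G}\omega_p\big(\delta_p-(p,v)\big)p=0. \tag{4}$$
*For a basis $B$ define $v_B$ by $(p,v_B)=\delta_p$, $p\in B$. Then $v$ is a convex combination of the points $v_B$, with weights proportional to $(\det B)^2\prod_{p\in B}\omega_p$.*

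We also need a theorem of Dadush, Eisenbrand, Pinchasi, Rothvoss and Singer. It is used only in Theorem 3.5.

**Proposition 2.4.** ([7, Theorem 1.1]) *Let $d\ge4$, and let $p_1,\dots,p_m\in\mathbb R^d$ be pairwise non-collinear and linearly dependent. Let $\kappa$ be the largest ratio $|\lambda_i/\lambda_j|$ of nonzero coefficients in a relation $\sum\lambda_ip_i=0$ with inclusion-minimal nonempty support. Then $m\le\pi d^4\kappa$.*

## 3. The value of $L(\mathbb G)$

This section applies to both settings. Define the width of a set $J\subset\mathbb G$, and the least width of a surrounding subset, by
$$w(J)=\min_{|v|=1}\Big(\max_{p\in J}(p,v)-\min_{p\in J}(p,v)\Big),\qquad W(\mathbb G)=\min_{J\subset\mathbb G\text{ surrounding}}w(J).$$
Clearly $0<W(\mathbb G)\le2$.

**Lemma 3.1.** *We have $L(\mathbb G)\ge2/W(\mathbb G)$.*

*Proof.* Take a surrounding $J$ and a vector $v$, $|v|=1$, that realize $W=W(\mathbb G)$. Choose $r\in\mathbb R$ so that the numbers $\delta_p=(p,v)+r$, $p\in J$, satisfy $|\delta_p|\le W/2$. For $t\ge0$ put
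$$A_t=\operatorname{co}\{(1+t\delta_p)a_p\mid p\in J\}.$$
Then $h(A_t,A_0)\le tW/2$. By (3), for small $t$ and all $p\in J$, $q\in\mathbb G$,
$$\big(q,(1+t\delta_p)a_p-tv\big)\le1+tr,$$
with equality when $q=p$. So for $b=f_{A_t}|_{\mathbb G}$ all of $J$ is active at $tv$. Lemma 2.2 gives $C_M(A_t)=\{tv\}$. Hence every selection has $|\xi(A_t)-\xi(A_0)|=t$. $\square$

Arrange the numbers $r_p(x)$ in nonincreasing order. A *lexicographic solution* is a point $x$ at which the resulting vector is lexicographically least. It exists, by successive minimization of continuous functions on compact sets, and it minimizes $F_b$.

This is the analogue of Rice's strict approximation [14], whose Lipschitz continuity is due to Finzel [10]. The smoothing in the next proof follows Descloux [8]; see also [5] for uniform Lipschitz estimates of best $\ell_p$-approximations. Our point is that the resulting bound coincides with that of Lemma 3.1.

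**Theorem 3.2.** *Assume that $\mathbb G=-\mathbb G$. For a basis $B$ let $x_B$ be the common point of the hyperplanes $(p,x)=1$, $p\in B$. Then*
$$L(\mathbb G)=\frac2{W(\mathbb G)}=\max_B|x_B|. \tag{5}$$
*The lexicographic solution is unique and defines a selection with this Lipschitz constant.*

*Proof.* Put $\chi=\max_B|x_B|$. The set $B\cup(-B)$ is surrounding, and its width is at most $2/|x_B|$. Together with Lemma 3.1 this gives $\chi\le2/W(\mathbb G)\le L(\mathbb G)$.

By symmetry of $\mathbb G$, each vertex of the parallelepiped $\{v\mid|(p,v)|\le1,\ p\in B\}$ has the form $x_{B'}$. Thus
$$|v|\le\chi\max_{p\in B}|(p,v)|\qquad\text{for every basis }B\text{ and every }v. \tag{6}$$

For $k\in\mathbb N$ consider $\Phi_k(x)=\sum_{p}e^{kr_p(x)}$. This function is coercive and has a positive definite Hessian. Its minimizer $x_k(b)$ is determined by the equation $\sum_pe^{kr_p(x)}p=0$, and it depends smoothly on $b$ by the implicit function theorem.

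Differentiate this equation in a direction $\delta\in\mathbb R^{\mathbb G}$. The derivative $v$ of $x_k$ satisfies (4) with $\omega_p=e^{kr_p(x_k(b))}$. Proposition 2.3 and (6) give $|v|\le\chi\|\delta\|_\infty$. Therefore
$$|x_k(b)-x_k(b')|\le\chi\|b-b'\|_\infty\qquad\text{for all }k. \tag{7}$$

Fix $b$ and a lexicographic solution $x^*$. We show that $x_k=x_k(b)\to x^*$. From $\Phi_k(x_k)\le\Phi_k(0)$ we get $F_b(x_k)\le F_b(0)+\ln I$, so the sequence is bounded. Suppose that it has a limit point $y\ne x^*$. Put
$$z=\tfrac12(x^*-y),\qquad T=\{p\in\mathbb G\mid(p,z)\ne0\},\qquad H(x)=\max_{p\in T}r_p(x).$$

In the inequality $\Phi_k(x_k)\le\Phi_k(x_k+z)$ the terms with $p\notin T$ cancel. Taking logarithms, dividing by $k$ and passing to the limit along the subsequence, we obtain $H(y)\le H(y+z)$.

The numbers $r_p$, $p\notin T$, are the same at $x^*$ and at $y+z$. So lexicographic minimality gives $H(x^*)\le H(y+z)$.

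However, $y+z$ is the midpoint of $[y,x^*]$, and each $r_p$ with $p\in T$ is affine and nonconstant on this segment. Hence $H(y+z)<\max\{H(y),H(x^*)\}$, a contradiction.

Thus $x^*=\lim x_k(b)$, and in particular $x^*$ is unique. By (7) and (2), it defines a $\chi$-Lipschitz selection. $\square$

Lemma 3.1 is also exact for sets in general position. Here the upper estimate is the usual argument of parametric linear programming.

**Proposition 3.3.** *Assume that $0\notin\operatorname{co}J$ for every $J\subset\mathbb G$ with at most $n$ elements. Then $C_M$ is single-valued and $L(\mathbb G)=2/W(\mathbb G)$.*

*Proof.* At a minimizer of $F_b$, zero lies in the convex hull of the active vectors. By Carathéodory's theorem and the assumption, the active vectors include a surrounding set $J$ of $n+1$ elements. So the minimizer $x(b)$ is unique, and it is found from the nonsingular system $(p,x)+R=b_p$, $p\in J$.

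For a fixed $J$, the vectors $b$ for which the solution of this system satisfies all constraints $(p,x)+R\ge b_p$ form a closed convex cone. Finitely many such cones cover $\mathbb R^{\mathbb G}$.

If $b,b'$ lie in the cone of $J$, then the numbers $(p,x(b)-x(b'))$, $p\in J$, lie in an interval of length $2\|b-b'\|_\infty$. Hence $|x(b)-x(b')|\le2\|b-b'\|_\infty/W(\mathbb G)$. Any segment splits into finitely many pieces, each contained in one cone, so this estimate holds for all $b,b'$. It remains to apply (2) and Lemma 3.1. $\square$

**Lemma 3.4.** *Let $q\in\mathbb N$. Suppose that $\mathbb G=-\mathbb G$ consists of vectors $z/\|z\|$ with $z\in\mathbb Z^{n-1}\times q\mathbb Z$ and $0<\|z\|\le T$. Then $L(\mathbb G)\le nT^n/q$ in both settings.*

*Proof.* Let a basis $B$ come from lattice vectors $z_1,\dots,z_n$. Their determinant has modulus at least $q$. So the vectors $z_j^*$ of the dual basis have length at most $T^{n-1}/q$. Since $x_B=\sum_j\|z_j\|z_j^*$, we get $\|x_B\|\le nT^n/q$. Also $|x_B|\le\|x_B\|$ in both settings, because $B_1(0)\subset M$. Now apply (5). $\square$

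**Theorem 3.5.** *If $\mathbb G=-\mathbb G$ has $I$ elements, then*
$$L(\mathbb G)\ge\frac{I}{2\pi\max\{n,4\}^4}.$$
*For every even $I\ge2n$ there is a symmetric surrounding set $\mathbb G\subset S$ with $I$ elements such that $L(\mathbb G)\le K_nI$ in both settings.*

*Proof.* Choose one vector from each pair $\pm p$. If the chosen vectors are independent, then $I=2n$ and the estimate follows from $L(\mathbb G)\ge1$.

Otherwise, let $\sum_{p\in J}\lambda_pp=0$ be a relation among them with minimal support $J$, and let $q\in J$. Extend the independent vectors $(\operatorname{sign}\lambda_p)p$, $p\in J\setminus\{q\}$, to a basis $B$. By (5),
$$\sum_{p\in J\setminus\{q\}}|\lambda_p|=-\lambda_q(q,x_B)\le|\lambda_q|\,L(\mathbb G). \tag{8}$$
Thus $\kappa\le L(\mathbb G)$, and Proposition 2.4 gives the lower estimate. For $n<4$ we first embed $\mathbb R^n$ in $\mathbb R^4$ and add the missing coordinate vectors, which does not change $\kappa$.

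Primitive integer vectors have positive density in $\mathbb Z^n$. So a ball of radius $K_nI^{1/n}$ centered at zero contains $I/2$ pairwise non-collinear integer vectors, including the coordinate vectors. Normalize them, add their opposites, and apply Lemma 3.4 with $q=1$. $\square$

**Example 3.6.** In setting (b), formula (5) gives $L=1$ for a parallelepiped. Every other polyhedral norm has $L\ge2$: in (8) the set $J$ has at least three elements, and we may take $q$ with the least $|\lambda_q|$.

For $\ell_1^3$, the points $x_B$ outside the octahedron are $(\pm1,\pm1,\pm1)$, so $L=3$.

For $\ell_1^n$, the constant is the largest value of $\|B^{-1}\|_{\ell_\infty\to\ell_1}$ over invertible matrices $B$ with entries $\pm1$. The largest possible modulus of an entry of $B^{-1}$ is $n^{(1/2+o(1))n}$ by [1]. Hence $L=n^{(1/2+o(1))n}$ as $n\to\infty$.

## 4. The dependence of $L(\mathbb G)$ on the step

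From now on we work in setting (a). Without symmetry, a large number of facets does not force instability (Example 4.9). We have to use the density of $\mathbb G$ to find a very thin surrounding subset.

We look for it in a random slab. The following second moment estimate is in the spirit of Kaufman's proof of the projection theorem [12] and of Roth's work on Heilbronn's problem [15]. Below, $v$ is a standard Gaussian vector in $\mathbb R^n$, and $\mathsf P$, $\mathsf E$ denote probability and expectation.

**Lemma 4.1.** *Let $n\ge3$, $0<\tau\le\Delta$, and let $D\subset S$ be a Borel set. Call a Borel map $\varphi:D\to S$ admissible if each $\varphi(x)$ is within distance $\Delta$ of $x$ or of $-x$. Put*
$$X_{D,\varphi}(v)=\tau^{-1}\sigma\{x\in D\mid0<(\varphi(x),v)\le\tau\}.$$
*Then for any admissible $\varphi,\psi$,*
$$\mathsf E\,(X_{D,\varphi}-X_{D,\psi})^2\le K_n\big(\Delta^{n-1}/\tau+\sqrt\Delta\big). \tag{9}$$

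*Proof.* For $p,q\in S$ let $s(p,q)=\sqrt{1-(p,q)^2}$, the distance from $p$ to the line $\mathbb Rq$. This function is even and $1$-Lipschitz in each variable. Put
$$k(p,q)=\tau^{-2}\,\mathsf P\{0<(p,v)\le\tau,\ 0<(q,v)\le\tau\}.$$
Always $k\le1/\tau$. If $s=s(p,q)>0$, then the pair $((p,v),(q,v))$ has the density
$$\frac1{2\pi s}\exp\Big(-\frac{y_1^2-2(p,q)y_1y_2+y_2^2}{2s^2}\Big).$$
Consequently $|k(p,q)-1/(2\pi s)|\le\tau^2/(\pi s^3)$.

Now take $x,y\in D$ with $s=s(x,y)>0$, and put $s'=s(\varphi(x),\psi(y))$. Then $|s'-s|\le2\Delta$. If $s\ge4\Delta$, then $s'\ge s/2$ and
$$\Big|k(\varphi(x),\psi(y))-\frac1{2\pi s}\Big|\le\frac{8\Delta^2}{\pi s^3}+\frac{2\Delta}{\pi s^2}\le\sqrt\Delta\,s^{-3/2}.$$
If $s<4\Delta$, the left side is at most $1/\tau+1/(2\pi s)\le1/\tau+\sqrt\Delta\,s^{-3/2}$.

We have $\sigma\{y\mid s(x,y)<t\}\le K_nt^{n-1}$ for $t>0$. Since $n-1>\frac32$, the function $s^{-3/2}$ is integrable on $S\times S$. By Fubini's theorem, $\mathsf E X_{D,\varphi}X_{D,\psi}$ is the integral of $k(\varphi(x),\psi(y))$ over $D\times D$. Hence
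$$\Big|\mathsf E X_{D,\varphi}X_{D,\psi}-\iint_{D\times D}\frac{d\sigma(x)\,d\sigma(y)}{2\pi s(x,y)}\Big|\le K_n\big(\Delta^{n-1}/\tau+\sqrt\Delta\big).$$
The integral is finite and does not depend on $\varphi,\psi$. It cancels when we expand the square in (9). $\square$

**Theorem 4.2.** *For every $\gamma\in(\frac12,1]$ there is $c(n,\gamma)>0$ such that every $(\Delta,\gamma)$-net $\mathbb G$ satisfies*
$$L(\mathbb G)\ge\frac2{W(\mathbb G)}\ge c(n,\gamma)\,\Delta^{1-n}.$$
*In particular, $L(\mathbb G)\ge c_n\Delta^{1-n}$ for every grid with step $\Delta$.*

*Proof.* The first inequality is Lemma 3.1. Since $W(\mathbb G)\le2$, it suffices to prove the second for $\Delta$ below a threshold depending on $n$ and $\gamma$.

Put $a=2\gamma-1$, $U=S\cap(\mathbb G+B_\Delta(0))$ and $V=U\cap(-U)$. The set $V$ is closed and symmetric, and $\sigma(V)\ge a$. Fix a Borel map $g:V\to\mathbb G$ with $\|g(x)-x\|\le\Delta$.

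First let $n=2$ and $\ell=4\Delta/a\le\pi/2$. By averaging, some closed arc of length $\ell$ meets $V$ in a set of length at least $4\Delta$. So there are $x,y\in V$ forming an angle $\phi\in[4\Delta,\ell]$. The rectangle with vertices $\pm x,\pm y$ contains the disc of radius $\sin(\phi/2)>\Delta$ centered at zero. Therefore $\{g(\pm x),g(\pm y)\}$ is surrounding. Its width is at most $\ell+2\Delta$, as required.

Now let $n\ge3$. For $0<\tau\le1$ define a symmetric measure on $S$ by
$$\nu_v(D)=(2\tau)^{-1}\sigma\{x\in D\mid|(x,v)|\le\tau\}.$$
The numbers $\rho,r,t,m,\lambda$ chosen below depend only on $n$ and $\gamma$.

*Step 1: the slab often contains a substantial part of $V$.* The standard normal density exceeds $\frac15$ on $[-1,1]$, so $\mathsf E\nu_v(V)\ge a/5$. One coordinate on $S$ has a bounded density, so $\nu_v(V)\le K_n/\|v\|$. Also $\mathsf E\|v\|^{-2}<\infty$. The Paley–Zygmund inequality gives $\mathsf P\{\nu_v(V)\ge a/10\}\ge2\rho$ for some $\rho>0$.

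Choose $r>0$ with $\mathsf P\{\|v\|<r\}\le\rho$. Then with probability at least $\rho$,
$$\|v\|\ge r,\qquad\nu_v(V)\ge a/10. \tag{10}$$

*Step 2: this part extends in every direction along the slab.* Suppose that (10) holds and $\tau\le r/2$. The joint density of two coordinates on $S$ is proportional to $(1-y_1^2-y_2^2)^{(n-4)/2}$, so it is bounded on $[-\frac12,\frac12]^2$. Thus for every unit vector $u\perp v$ and $0<t\le\frac14$,
$$\nu_v\{x\in S\mid|(x,u)|\le2t\}\le K_nt/r.$$
Fix $t$ so that the right side is at most $a/20$. By symmetry,
$$\nu_v\{x\in V\mid(x,u)>2t\}\ge a/40.$$

Fix a partition of $S$ into $m$ Borel sets of diameter at most $t$, and let $D_1,\dots,D_m$ be their intersections with $V$. Then for every unit vector $u\perp v$ there is an index $j$ with
$$\nu_v(D_j)\ge\frac a{40m},\qquad(x,u)>t\quad\forall x\in D_j. \tag{11}$$

*Step 3: passing from the measure to the net.* Put $\tau=\lambda\Delta^{n-1}$. The maps $\pm g$ and $\pm\mathrm{id}$ are admissible, and $\nu_v(D)=\frac12(X_{D,\mathrm{id}}+X_{D,-\mathrm{id}})$ for $v\ne0$. If $\tau\le\Delta$, then Lemma 4.1 and Chebyshev's inequality show that the condition
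$$|X_{D_j,\pm g}(v)-\nu_v(D_j)|<\frac a{40m}\qquad\text{for all }j\text{ and both signs} \tag{12}$$
fails with probability at most $K_nm^3a^{-2}(1/\lambda+\sqrt\Delta)$.

Choose $\lambda$ large and then the threshold for $\Delta$ small, so that this probability is less than $\rho$, and also $\Delta<t$ and $\tau\le\min\{\Delta,r/2\}$. Then some $v$ satisfies both (10) and (12). Fix it and put
$$J=\{p\in\mathbb G\mid|(p,v)|\le\tau\}.$$

We claim that $J$ is surrounding. Write any $z\ne0$ as $z=\alpha v+\beta u$, where $u\perp v$ is a unit vector and $\beta\ge0$. Take $j$ from (11). By (12), both $X_{D_j,g}(v)$ and $X_{D_j,-g}(v)$ are positive. So there are $p_+,p_-\in g(D_j)$ with
$$0<\pm(p_\pm,v)\le\tau,\qquad(p_\pm,u)>t-\Delta>0.$$
Both belong to $J$. If $\alpha\ge0$ then $(p_+,z)>0$, and otherwise $(p_-,z)>0$. This proves the claim.

Finally, $W(\mathbb G)\le w(J)\le2\tau/\|v\|\le2\lambda\Delta^{n-1}/r$. $\square$

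**Theorem 4.3.** *Let $\Delta\in(0,\frac12)$.*

(i) *There is a symmetric grid with step $\Delta$ for which $L(\mathbb G)\le n(4\sqrt n/\Delta)^n$.*

(ii) *For every $\gamma\in(0,1)$ there is a symmetric $(\Delta,\gamma)$-net for which $L(\mathbb G)\le K_n\Delta^{1-n}/(1-\gamma)$.*

*Proof.* Put $T=4\sqrt n/\Delta$. For an integer $q\in[1,T]$ let
$$\mathbb G_q=\{z/\|z\|\mid z\in\mathbb Z^{n-1}\times q\mathbb Z,\ 0<\|z\|\le T\}.$$
This set contains the coordinate vectors and their opposites, so it is surrounding. By Lemma 3.4, $L(\mathbb G_q)\le nT^n/q$.

(i) For $x\in S$, the point $Tx/2$ is a convex combination of the vertices of a unit lattice cube. Their norms lie between $T/2-\sqrt n$ and $T$. The corresponding unit vectors have mutual distances at most $\sqrt n/(T/2-\sqrt n)<\Delta$. So $\mathbb G_1$ is a grid with step $\Delta$.

(ii) Let $x\in S$ have last coordinate $|x_n|\ge4q/T$. There is $t\in[T/4,T/2]$ with $tx_n\in q\mathbb Z$. Rounding the other coordinates of $tx$ gives a lattice vector $z$ with $0<\|z\|\le T$ and
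$$\big\|z/\|z\|-x\big\|\le2\|z-tx\|/t\le\Delta.$$
The remaining belt $\{|x_n|<4q/T\}$ has measure at most $\beta q/T$, where $\beta\ge1$ depends only on $n$.

Take $q=\max\{1,\lfloor(1-\gamma)T/\beta\rfloor\}$. Then $\mathbb G_q$ is a $(\Delta,\gamma)$-net; for $q=1$ this follows from (i). Since $q\ge(1-\gamma)T/(2\beta)$, we get $L(\mathbb G_q)\le2n\beta T^{n-1}/(1-\gamma)$. $\square$

Next we show that density of $\mathbb G$ is forced by the accuracy of any selection.

**Lemma 4.4.** *Let $\theta$ be the largest angle between a unit vector and its nearest element of $\mathbb G$. There is $A\in\mathcal K$ with $C_M(A)=\{0\}$, $R(A)>0$ and $\|C(A)\|\ge\theta R(A)/10$.*

*Proof.* We have $0<\theta<\pi/2$, and $M$ contains a point $y$ of norm $\rho=1/\cos\theta$. Put $d=\max\{\frac15\tan\theta,\ \rho-1\}$ and choose $y'\in S\subset M$ with $\|y+y'\|=d$.

Let $Q$ be the ball with diameter $[y,y']$, and put $A=M\cap Q$. Then $C(A)=(y+y')/2$ and $0<R(A)\le(\rho+1)/2$. Hence
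$$\frac{\|C(A)\|}{R(A)}\ge\frac{\tan\theta}{5(\rho+1)}=\frac15\tan\frac\theta2\ge\frac\theta{10}.$$

Since $\mathbb G\cap Q\subset A\subset M$, all vectors of $\mathbb G\cap Q$ are active at zero. By Lemma 2.2 it remains to show that $\mathbb G\cap Q$ is surrounding.

Put $e=(y+y')/d$. A unit vector $x$ lies in $Q$ exactly when $(x-y,x-y')\le0$, that is, when
$$(x,e)\ge-\mu,\qquad\mu=\frac{\tan^2\theta-d^2}{2d}.$$
If $\mu\ge1$, then $\mathbb G\subset Q$ and we are done. This includes the case $d=\rho-1$.

Otherwise $\mu=\frac{12}5\tan\theta$, and $\psi=\arcsin\mu>2\theta$. Given $u\in S$, choose $x$ on a shortest arc from $e$ to $u$ with
$$\angle(x,e)\le\tfrac\pi2+\psi-\theta,\qquad\angle(x,u)\le\tfrac\pi2-\psi+\theta.$$
The element $p\in\mathbb G$ nearest to $x$ lies in $Q$ and satisfies $(p,u)>0$. $\square$

**Corollary 4.5.** *Let $\mathbb G\subset S$ be any finite surrounding set. Let $\xi$ be a selection with $\|\xi(A)-C(A)\|\le\varepsilon$ for all $A\in\mathcal K$ contained in $B_1(0)$. Then the Lipschitz constant of $\xi$ on these sets is at least $c_n\varepsilon^{1-n}$.*

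*Proof.* Apply the assumption to $(A-C(A))/R(A)$, with $A$ from Lemma 4.4. This gives $\theta\le10\varepsilon$, so $\mathbb G$ is a $(10\varepsilon,1)$-net. The sets $A_t/2$ from the proof of Lemma 3.1 lie in $B_1(0)$ for small $t$. They show that the constant is at least $2/W(\mathbb G)$. Now apply Theorem 4.2. $\square$

**Remark 4.6.** A map that is not required to solve (1) can have the same error $\varepsilon$ and Lipschitz constant $n/\varepsilon$. This is a standard consequence of Hölder continuity. On subsets of $B_1(0)$ we have $\|C(A)-C(A')\|\le2\sqrt{h(A,A')}$; see [11, 16]. Replace the $j$-th coordinate of $C(A)$ by
$$\inf_{A'\subset B_1(0)}\big(C(A')_j+\lambda h(A,A')\big),\qquad\lambda=\sqrt n/\varepsilon.$$
This function is $\lambda$-Lipschitz and differs from $C(A)_j$ by at most $\max_{t\ge0}(2\sqrt t-\lambda t)=1/\lambda$. Thus the extra factor $\varepsilon^{2-n}$ in Corollary 4.5 comes from solving (1) exactly.

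**Remark 4.7.** The nets of Theorem 4.3(ii) are accurate for most positions of a given set. We use the argument of [2, Theorem 3.2]. Let $C(A)=0$ and $R(A)=1$, and choose at most $n+1$ points $s_j\in A\cap S$ with $0\in\operatorname{co}\{s_j\}$. Suppose that every unit vector within $2\Delta$ of some $s_j$ is within $\Delta$ of $\mathbb G$.

The convex set $\{x\mid A\subset x+M\}$ contains zero and $C_M(A)$. It contains no $x$ of norm $2\Delta$. Indeed, for such $x$ some $j$ has $(s_j,x)\le0$, and the direction of $s_j-x$ is within $2\Delta$ of $s_j$. So some $p\in\mathbb G$ has
$$(p,s_j-x)\ge(1-\Delta^2/2)\sqrt{1+4\Delta^2}>1.$$
Hence every solution of (1) has error at most $2\Delta$. For a grid with step $\Delta$ the supposition always holds. For the net of Theorem 4.3(ii), rotated uniformly at random, it holds with probability at least $1-K_n(1-\gamma+\Delta)$.

**Example 4.8.** Let $\mathbb G$ consist of $N\ge3$ equally spaced unit vectors in the plane, as in [2, Example 3.5]. For even $N$, formula (5) gives $L(\mathbb G)=1/\sin\frac\pi N$.

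For odd $N$, Proposition 3.3 applies, and it suffices to consider surrounding triangles. Their angles are multiples of $\frac\pi N$ not exceeding $\frac\pi2-\frac\pi{2N}$. If $\alpha\le\beta$ are the two smallest angles, the width is
$$2\sin\alpha\sin\beta\ \ge\ 2\sin\alpha\cos\big(\alpha-\tfrac\pi{2N}\big)\ \ge\ 2\sin\tfrac\pi N\cos\tfrac\pi{2N},$$
with equality for $\alpha=\pi/N$. Thus $L(\mathbb G)=1/(\sin\frac\pi N\cos\frac\pi{2N})$.

In particular, grids in the plane attain the order $\Delta^{-1}$.

**Example 4.9.** Take three open arcs of the unit circle of length $\pi/3$, centered at the vertices of an equilateral triangle. Let $\mathbb G$ be any finite subset of their union that contains the three centers.

Any two of the arcs lie in an open half-plane. So Proposition 3.3 applies, and every surrounding subset meets all three arcs. A triangle with one vertex in each arc has all angles greater than $\pi/6$, and hence width greater than $\frac12$. Therefore $L(\mathbb G)\le4$.

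Such a set can have arbitrarily many elements, and it can be a $(\Delta,\frac12)$-net for any $\Delta$. Thus symmetry cannot be dropped from Theorem 3.5, and for $n=2$ the threshold $\frac12$ in Theorem 4.2 is exact.

To summarize, the infimum of $L(\mathbb G)$ over $(\Delta,\gamma)$-nets has order $\Delta^{1-n}$ as $\Delta\to0$, for every fixed $n\ge2$ and $\gamma\in(\frac12,1)$. The same is true for grids in the plane. For grids on the whole sphere with $n\ge3$ we have proved only
$$c_n\Delta^{1-n}\le\inf_{\mathbb G}L(\mathbb G)\le K_n\Delta^{-n},$$
and we do not know the exact order in this case.
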